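\documentclass[a4paper,10pt]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[The largest probability that all zeros are real]{The largest probability that a polynomial with continuous i.i.d.\ coefficients has only real zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the supremum, over all atomless distributions, of the probability that a polynomial of degree $n$ with i.i.d.\ real coefficients has only real zeros is asymptotically equal to $(2e\sqrt\pi)^{-1}n^{-3/2}e^{2\sqrt n}(e/n)^{n/2}$. The lower bound comes from an explicit family of smooth densities.
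\end{abstract}

\maketitle

\section{Introduction}
Suppose that the coefficients of the polynomial
\[
G(x)=\xi_0+\xi_1x+\dots+\xi_nx^n
\]
are independent real random variables with a common distribution $F$. Throughout the paper, $F$ has no atoms. Write $P_n(F)$ for the probability that all zeros of $G$ are real. If $F$ has a density $f$, then the formula of G\"otze, Kaliada and Zaporozhets~\cite{GKZ} for the $n$-point correlation function of the real zeros gives
\begin{equation}\label{source}
P_n(F)=\frac1{n!}\int_{\R^n}\prod_{i<j}|x_i-x_j|\int_{\R}|t|^n\prod_{i=0}^nf\big((-1)^{i}\sigma_{i}(\bx)t\big)\,dt\,d\bx,
\end{equation}
where $\sigma_i$ are the elementary symmetric polynomials (see also~\cite{Z04}).

For the classical densities this integral is very small. In the exponential case it was evaluated in~\cite{Li}. The large deviation principle of~\cite{BZ} implies $P_n(F)\le e^{-cn^2}$ for large $n$ whenever $f$ decays at least like a stretched exponential and does not vanish too fast at the origin. For arbitrary $F$, the best estimate known to us is $P_n(F)=O(n^{-A})$ for every $A$, which follows from the results of~\cite{S1}.

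The aim of this paper is to find out how large~\eqref{source} can be. We construct an example and prove that asymptotically no distribution does better. Extremal problems of this type for linear inequalities in i.i.d.\ variables are studied in~\cite{BF}.

Our main tool is the \emph{Newton polygon}. It was used in~\cite{KZ} to locate the zeros of random polynomials with widely spread coefficients, and its vertices were compared with records in~\cite{S1}. The example rests on these two ideas. The upper bound is harder, because the coefficients of a polynomial with real zeros of both signs can oscillate. It is known that two consecutive coefficients of such a polynomial cannot both be too small (see~\cite{GY},~\cite{Tao}). We will need a local form of this principle with constants independent of the degree (see Lemma~\ref{step}).

\section{Main result}
We first fix some notation. Put
\[
P_n^*=\sup_FP_n(F),\qquad \sum_{n\ge0}b_nt^n=e^{2t+t^2/2}.
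\]
If $r>0$ solves $r^2+2r=n$, then the saddle point method (see, e.g.,~\cite[Section VIII.5]{FS}) gives
\begin{equation}\label{bn}
b_n\sim\frac{e^{2r+r^2/2}}{r^n\sqrt{4\pi n}}\sim\frac{e^{2\sqrt n}}{2e\sqrt{\pi n}}\Big(\frac en\Big)^{n/2}.
\end{equation}
The letter $C$ stands for absolute constants.

Our first result is the example. Let $X$ have a $C^\infty$ density supported in $[1,2]$, and let $F_\lambda$ be the distribution of $\pm\exp(-e^{\lambda X})$, where the sign is fair and independent of $X$.

\begin{theorem}\label{example}
For every $n\ge1$,
\[
P_n^*\ge\liminf_{\lambda\to\infty}P_n(F_\lambda)\ge\frac{b_n}{n+1}.
\]
\end{theorem}

The right-hand side has a combinatorial meaning. Consider a finite sequence $(a_k)$ of nonzero reals with distinct moduli. An index $k$ is a \emph{record} if $|a_k|$ exceeds all moduli to its left or all moduli to its right. The sequence is \emph{regular} if no two consecutive indices are non-records and $a_{k-1}a_{k+1}<0$ for every non-record $k$. A possibly empty sequence is a \emph{$+$chain} (a \emph{$-$chain}) if appending to it a positive (negative) number of larger modulus than all its terms produces a regular sequence. Let $c_j^\pm$ be the probability that $(\xi_1,\dots,\xi_j)$ is a $\pm$chain.

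\begin{proposition}\label{reg}
\begin{enumerate}
\item[(i)] If $F$ is symmetric, then $(\xi_0,\dots,\xi_n)$ is regular with probability $b_n/(n+1)$.
\item[(ii)] Uniformly in $F$, this probability is at most $(1+o(1))b_n/(n+1)$.
\item[(iii)] For all $F$, all $n\ge0$ and all four choices of signs, $\sum_{j=0}^nc_j^\pm c_{n-j}^\pm\le Cb_n$.
\end{enumerate}
\end{proposition}

The main result says that the example is asymptotically optimal among all atomless distributions, symmetric or not.

\begin{theorem}\label{main}
As $n\to\infty$,
\[
P_n^*\sim\frac{b_n}{n+1}\sim\frac{e^{2\sqrt n}}{2e\sqrt\pi\,n^{3/2}}\Big(\frac en\Big)^{n/2}.
\]
\end{theorem}

In the supremum the distribution may depend on $n$. For a fixed distribution the answer is as follows.

\begin{corollary}\label{fixed}
For every atomless $F$ we have $\sqrt n\,P_n(F)^{1/n}\to0$. Conversely, for every positive sequence $\varepsilon_n\to0$ there is a distribution $F$ with an even bounded $C^\infty$ density such that $\sqrt n\,P_n(F)^{1/n}\ge\varepsilon_n$ for all large $n$.
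\end{corollary}

We show below that $P_n^*=b_n/(n+1)$ for $n\le3$. We do not know whether this equality holds for $n\ge4$.

\section{Some exact values}\label{exact}
Call a finite real sequence $(a_k)$ \emph{real-rooted} if $\sum a_kz^k$ has no non-real zeros. Such a sequence satisfies Newton's inequality $a_k^2\ge a_{k-1}a_{k+1}$. A non-record lying between two records has smaller modulus than both. Hence, for a real-rooted sequence, the sign condition in the definition of regularity holds automatically at every isolated non-record.

From now on, $U_k$ denotes the value of the distribution function of $|\xi_k|$ at $|\xi_k|$. These variables are independent and uniform on $[0,1]$.

\subsection{Quadratic and cubic polynomials}
We have
\[
P_2^*=\frac56,\qquad P_3^*=\frac7{12}.
\]
The lower bounds are given by Theorem~\ref{example}. For the upper bounds, put $V=\min(U_0,U_2)$. Given $V>x$, the variables $\xi_0,\xi_2$ are i.i.d., so their signs differ with probability at most $1/2$. Therefore
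\[
\E[\varphi(V);\,\xi_0\xi_2<0]\le\tfrac12\E\,\varphi(V)
\]
for every increasing $\varphi\ge0$. For $n=2$ this gives $P_2(F)\le\frac23+\frac12\E V=\frac56$.

Let $n=3$. If $1$ and $2$ are both non-records, then a rescaling of $G$ and of its variable makes $|\xi_0|=|\xi_3|=1>|\xi_1|,|\xi_2|$. The sum of the squared zeros is then less than $3$ and their product is $1$, so not all zeros are real. All indices are records with probability $1/3$. Given $\xi_0,\xi_2$, the index $1$ is the only non-record with probability $V$ if $U_2>U_0$, and with probability $V^2$ otherwise. By symmetry,
\[
P_3(F)\le\frac13+2\cdot\frac12\,\E\,\frac{V+V^2}2=\frac7{12}.
\]

\subsection{Positive coefficients}
The supremum of $P_n(F)$ over atomless distributions on $(0,\infty)$ equals $2^n/(n+1)!$. Indeed, Newton's inequality forces the coefficients to be unimodal, and $2^n$ of their orderings are unimodal. The proof in the next section, with all signs positive, gives the opposite bound.

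\section{Proof of Theorem~\ref{example}}
Write $\xi_k=\pm\exp(\ell_k)$ with $\ell_k=-e^{\lambda X_k}$. Regularity does not depend on $\lambda$. By Proposition~\ref{reg}(i) and Fatou's lemma, it is enough to show that every regular outcome is real-rooted for large $\lambda$.

Join the points $(k,\ell_k)$, where $k$ runs over the records, by a broken line. Consider its segment between consecutive records $i<j$. The slope $s$ of this segment is asymptotic to $e^{\lambda X_i}/(j-i)$ to the left of the largest coefficient, and to $-e^{\lambda X_j}/(j-i)$ to the right of it. So each slope exceeds the next one by an amount tending to infinity. A non-record $k$ has $X_k>X_{k\pm1}$, so $(k,\ell_k)$ lies below the broken line by an amount tending to infinity. Hence
\[
e^{si-\ell_i}G(e^{-s}z)\to\pm z^i\pm z^j,\qquad\lambda\to\infty.
\]
Here either $j-i=1$, or $j-i=2$ and the signs are opposite. In both cases the limit has $j-i$ simple zeros in $\{-1,1\}$. Thus $G$ has $j-i$ real zeros of modulus $(1+o(1))e^{-s}$. Different segments give different zeros, and there are $n$ zeros in total.

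\section{Proof of Theorem~\ref{main}}
In view of Theorem~\ref{example} and Proposition~\ref{reg}(ii), we have to show that real-rooted sequences which are not regular contribute $o(b_n/n)$.

\subsection{Real-rooted sequences}
In this subsection the sequences are deterministic. They are indexed by an interval of integers and extended by zero outside it. Their terms are nonzero, except possibly in Lemma~\ref{trunc}. Put $\ell_k=\log|a_k|$. The Newton polygon is the least concave majorant of $(\ell_k)$, and the length of an edge is the length of its horizontal projection. Real-rootedness is preserved by shifts and reflections of the index. It is also preserved by \emph{tilting}, that is, by adding an affine function to $(\ell_k)$.

\begin{lemma}\label{trunc}
If $(a_k)$ is real-rooted and $i<j$ are integers, then the sequence $\binom{j-i}{k-i}a_k$, $i\le k\le j$, is real-rooted or zero.
\end{lemma}
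\begin{proof}
Shift so that $i$ and all indices are nonnegative. By Laguerre's theorem (see~\cite[Part V]{PS}), $(a_k/k!)$ is real-rooted. Differentiating $i$ times, we obtain the sequence $a_k/(k-i)!$, $k\ge i$. Now reflect and repeat.
\end{proof}

We mostly apply this with the weights $w_D(k)=\binom{2D}{D+k}\big/\binom{2D}{D}$, $|k|\le D$. They lie in $[4^{-D},1]$, and
\begin{equation}\label{w}
\frac1{w_D(k)}=\prod_{m=1}^{|k|}\Big(1+\frac{2m-1}{D-m+1}\Big)\le e^{2k^2/D},\qquad|k|\le D/2.
\end{equation}

\begin{lemma}\label{cosh}
Let $(a_k)$ be a real-rooted sequence with at most $N+1$ terms, and let $M(s)=\max_{|z|=e^s}|\sum a_kz^k|$. Then
\[
M(s)M(-s)\le e^{Ns^2/2}M(0)^2.
\]
Every edge of the Newton polygon has length at most $2\sqrt{N\log(N+1)}$.
\end{lemma}
\begin{proof}
Let $z_1=e^{s+i\theta_1}$ and $z_2=e^{-s+i\theta_2}$. Choose $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=(\cos\theta_1+\cos\theta_2)/(2\cosh s)$. For every real $x$,
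\[
|z_1-x||z_2-x|\le\tfrac12\big(e^{-s}|z_1-x|^2+e^s|z_2-x|^2\big)=|\zeta-x|^2\cosh s.
\]
Multiplying over the nonzero zeros and using $\cosh s\le e^{s^2/2}$, we get the first claim.

For an edge $[i,j]$, tilt so that $|a_i|=|a_j|=1=\max|a_k|$. Cauchy's inequality gives $e^{s(j-i)}\le e^{Ns^2/2}(N+1)^2$, and it remains to take $s=(j-i)/N$.
\end{proof}

The next lemma says that a long chord can be replaced by a short one of almost the same slope.

\begin{lemma}\label{step}
There is an absolute constant $C_0\ge1$ with the following property. Let $(a_k)$ be real-rooted, let $i\ne j$ be indices, and let $\Delta\ge2$ be an integer. Then there is an index $j'$ between $j$ and $i$, possibly equal to $i$, such that $1\le|j'-j|\le\Delta$ and
\[
\frac{\ell_{j'}-\ell_j}{|j'-j|}\ge\frac{\ell_i-\ell_j}{|i-j|}-C_0\frac{\log\Delta}\Delta.
\]
\end{lemma}
\begin{proof}
We may assume that $j=0<i$ and $\ell_0=0$. For $T\le i$ put $S(T)=\max_{1\le k\le T}\ell_k/k$.

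Let $T\ge T_0$, where $T_0$ is a large constant, and let $D=\lfloor T^2/(100\log T)\rfloor\ge2T$. By Lemmas~\ref{trunc} and~\ref{cosh}, all edges of the concave majorant of $\tilde\ell_k=\ell_k+\log w_D(k)$ have length at most $T/2$. Let $m$ be the smallest maximizer of $\tilde\ell_k/k$ on $[1,T]$. The points $(k,\tilde\ell_k)$ with $0<k<m$ lie strictly below the chord over $[0,m]$, so none of them is a vertex. Hence $m\le T/2$, and~\eqref{w} yields
\begin{equation}\label{halve}
S(\lfloor T/2\rfloor)\ge\tilde\ell_m/m\ge S(T)-2T/D\ge S(T)-C\frac{\log T}T.
\end{equation}

For small $T$ we use an argument from~\cite{GY} (see also~\cite[Section 2]{Tao}). Suppose that $S(T)$ is attained at $m\ge3$, and tilt so that $\ell_m=0$. The reciprocals of the zeros of $\sum_{k=0}^m\binom mka_kz^k$ are real and have product $\pm1$. The sum of their squares is therefore at least $m$. It is also at most $m^2(a_1^2+|a_2|)$. Thus, for all $T\ge2$,
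\begin{equation}\label{base}
S(2)\ge S(T)-\tfrac12\log(2T).
\end{equation}

Start from $T=i$ and apply~\eqref{halve} until $T\le\max(\Delta,T_0)$. The total loss is at most $C\log\Delta/\Delta$. If still $T>\Delta$, then $\Delta<T\le T_0$ and~\eqref{base} completes the proof.
\end{proof}

\begin{lemma}\label{depth}
Let $W$ be an interval of indices of a real-rooted sequence. Let $H$ be the least concave majorant of $(\ell_k)_{k\in W}$, and put $d_k=H(k)-\ell_k$.
\begin{enumerate}
\item[(a)] If $j,j+1\in W$ and $\Delta\ge2$, then there is $t\in[1,\Delta]$ with $j+t\in W$ and $d_{j+t}\le d_j+tC_0\log\Delta/\Delta$. The same holds to the left.
\item[(b)] If $k,k+1\in W$, then $\min(d_k,d_{k+1})\le C\log^2(\#W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{step}, taking for $i$ the first vertex of $H$ to the right of $j$. Then $H$ is affine on $[j,i]$ and $d_i=0\le d_j$.

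For (b), start at the left endpoint of $W$, where $d=0$. From a position $j<k$ move as in (a) with $\Delta=\max(2,k-j)$, until $k$ or $k+1$ is reached. Since $\log(x+2)/x$ decreases, $d$ grows in total by at most $C\sum_{x=1}^{\#W}\log(x+2)/x$.
\end{proof}

\subsection{Reduction to a window}
Condition on the coefficient of largest modulus being $\xi_j=x$. The ratios $a_k=\xi_{j+k}/x$, $k\ne0$, are then i.i.d., with an atomless law on $(-1,1)$ that does not depend on $j$. Let $Q$ be the sum, over $j=0,\dots,n$, of the distributions of the sequences $a=(a_k)_{-j\le k\le n-j}$, where $a_0=1$. Since $\E U_0^n=1/(n+1)$, it suffices to prove that
\begin{equation}\label{goal}
Q(a\text{ is real-rooted and not regular})=o(b_n)
\end{equation}
uniformly in the law of the $a_k$. All estimates below are uniform in this law. We write $\ell$ for a variable distributed as $\ell_k$, $k\ne0$. Put
\[
R(a)=\max\{|k|:\ell_k\ge-|k|^{3/2}\}.
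\]

\begin{lemma}\label{small}
For every $R_0\ge C_0^2$,
\[
Q(a\text{ is real-rooted and not regular},\ R(a)\le R_0)\le C(R_0)\,n^{-1/2}b_n.
\]
\end{lemma}

\begin{lemma}\label{large}
For all $n$ and all $R$ exceeding an absolute constant,
\[
Q(a\text{ is real-rooted},\ R(a)=R)\le e^{-R/20}b_n.
\]
\end{lemma}

These lemmas give~\eqref{goal} on letting first $n\to\infty$ and then $R_0\to\infty$. Their proofs have a common part.

Let $a$ be real-rooted, with $R(a)\le R_0$ and $R_0\ge C_0^2$. By Lemma~\ref{step}, for every $k\ne0$ there is an index $k'$, one or two steps from $k$ towards $0$, such that
\begin{equation}\label{inward}
\ell_{k'}\ge\ell_k+|k'-k|\big(|\ell_k|/|k|-C_0\big).
\end{equation}
If $\ell_{k'}<\ell_k$, then $|\ell_k|<C_0|k|$, and the definition of $R(a)$ gives
\begin{equation}\label{near}
|k|\le R_0,\qquad\ell_k\ge-C_0R_0.
\end{equation}
In particular,~\eqref{near} holds for every record $k$ that is followed, in the direction of $0$, by two non-records.

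Denote by $W_h(a)$ the smallest interval containing all $k$ with $\ell_k\ge-h$.

\begin{lemma}\label{window}
Fix $R_0\ge C_0^2$ and $h\ge C_0R_0$, an interval $W\ni0$ of $L+1\le n+1$ integers, and Borel sets $J_k$, $k\in W\setminus\{0\}$. Put $v=\P(\ell<-h)$. The real-rooted sequences with $R(a)\le R_0$, $W_h(a)=W$ and all $\ell_k\in J_k$ have $Q$-measure at most
\[
Cb_nn^{L/2}e^{-n(1-v^2)/2}\prod_{k\in W\setminus\{0\}}\P(\ell\in J_k).
\]
\end{lemma}
\begin{proof}
The endpoints of $W$ are records, and by~\eqref{near} there are no two consecutive non-records outside $W$. By the remark at the beginning of Section~\ref{exact}, the two parts of $a$ outside $W$, read towards $W$, are chains for the signs of the corresponding endpoints. Condition on $(a_k)_{k\in W}$ and apply Proposition~\ref{reg}(iii) to the law conditioned on $\ell<-h$. The outer parts contribute at most $Cv^Nb_N$, where $N=n-L$. It remains to note that $v^N\le(N/(en))^{N/2}e^{nv^2/2}$, and that $(N/e)^{N/2}b_N\le C(n/e)^{n/2}b_n$ by~\eqref{bn}.
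\end{proof}

\subsection{Proof of Lemma~\ref{small}}
We claim that there is $h=h(R_0)$ such that every sequence counted in the lemma has $\ell_k\ge-h$ for some odd $k$.

Suppose not, and take such sequences whose odd terms tend to zero. Each of them has a record $i$ followed towards $0$ by two non-records. After a reflection, $i\le-3$. By~\eqref{near}, we can pass to a subsequence along which $i$ is constant and the terms converge to limits $\bar a_k$. Then $\bar a_k=0$ for odd $k$, $\bar a_k\to0$ as $|k|\to\infty$, and
\[
\bar a_0=1=\max|\bar a_k|,\qquad\bar a_i\ne0,\qquad|\bar a_{i+2}|\le|\bar a_i|.
\]
In particular, $i$ is even and $i\le-4$. Put $g_k=|\bar a_{2k}|$.

By Lemma~\ref{trunc} and Hurwitz's theorem, the even function $\sum w_D(k)\bar a_kz^k$ has only real zeros. Hence $\sum w_D(2k)g_kz^k$ is a monomial times a product of factors $1+xz$ with $x>0$. By the Cauchy--Binet formula, the Toeplitz matrix of its coefficients has nonnegative minors. Letting $D\to\infty$, we see that the same holds for $(g_{k-j})_{j,k}$.

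So $(g_k)$ is log-concave without internal zeros, and $g_{i/2+1}\le g_{i/2}$ forces $g_{i/2}=\dots=g_0=1$. Thus $\{k:g_k=1\}$ is a finite interval $[k_1,k_2]$ with $k_2-k_1\ge2$. The minor in rows $0,1,2$ and columns $k_1+1,k_1+2,k_2+1$ equals
\[
\det\begin{pmatrix}1&1&g_{k_2+1}\\1&1&1\\g_{k_1-1}&1&1\end{pmatrix}=-(1-g_{k_1-1})(1-g_{k_2+1})<0.
\]
This contradiction proves the claim.

We may assume that $h\ge C_0(R_0+2)$. Let $A=\{k:\ell_k\ge-h\}$ have $m+1$ elements, and let $W_h(a)$ have $L+1$ elements. The number of possible sets $A$ is bounded in terms of $R_0$. By~\eqref{inward} and~\eqref{near}, $k\in A\setminus\{0\}$ implies $k'\in A$. So consecutive elements of $A$ differ by at most $2$. Since $A$ contains $0$ and an odd index, $L\le2m-1$. By Lemma~\ref{window}, each $A$ contributes at most
\[
Cb_nn^{m-1/2}(1-v)^me^{-n(1-v)/2}\le C(R_0)\,n^{-1/2}b_n.
\]

\subsection{Proof of Lemma~\ref{large}}
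We will split the sequences into classes, each of which confines about half of the $\ell_k$ in the window to short disjoint intervals. The symbols $O$ and $o$ refer to $R\to\infty$ and are uniform in $n$. Put
\[
h=R^{3/2},\quad E=\log^3R,\quad\Delta=\lfloor(\log R)^{1/10}\rfloor,\quad K=2\Delta^5,\quad\gamma=\Delta^{-1/2}.
\]
Let $a$ be real-rooted with $R(a)=R$. The interval $W=W_h(a)$ lies in $[-R,R]$ and has $L+1$ elements, where $R\le L\le\min(2R,n)$. Define $H$ and $d_k$ as in Lemma~\ref{depth}. Then $-h\le H\le H(0)=0$.

\medskip
\emph{Step 1: the decay of $H$.} Let $D=\lceil R^{5/4}\rceil$, $T=\sqrt R$ and $g(z)=\sum w_D(k)a_kz^k$. On the circles $|z|=e^{\pm T}$, every term of $g$ has modulus at most $e^{RT}$. Since $g$ has a coefficient equal to $1$ and at most $2D$ nonzero zeros, the mean of $\log|g|$ over the unit circle is at least $-2D\log2$. Jensen's formula for these three circles gives
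\[
\sum_{x\ne0:\,g(x)=0}\big(T-|\log|x||\big)_+\le2RT+O(D).
\]
So at most $5R$ zeros satisfy $|\log|x||\le T/2$. The other zeros contribute factors $1-z/x$ or $1-x/z$ whose product is $1+o(1)$ for $e^{-1}\le|z|\le e$. Apply Lemma~\ref{cosh} to the remaining factor of $g$. Together with Cauchy's inequality for the coefficients $0$ and $k$ of $g$, it gives
\[
w_D(k)|a_k|e^{s|k|}\le2e^{5Rs^2/2}(2D+1)^2,\qquad0\le s\le1.
\]
Taking $s=|k|/(5R)$ and using~\eqref{w}, we get $\ell_k\le3\log R-k^2/(11R)$ on $W$. This bound is concave, so it also holds for $H$. Therefore
\begin{equation}\label{decay}
H(k)\le-\frac{k^2}{22R}\qquad\text{if }k^2\ge ER.
\end{equation}

\medskip
\emph{Step 2: a classification of the indices.} Call $k\in W$ \emph{deep} if $d_k>E$, and \emph{shallow} otherwise. The index $0$ and the endpoints of $W$ are shallow. By Lemma~\ref{depth}(b), both neighbours of a deep index have $d\le E/3$. By concavity, $H(k)\ge-h+h/R$ for all $k\in W$ other than the endpoints. Hence every shallow $k$ has $\ell_k\ge-h$.

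Let $m$ be the number of nonzero shallow indices, and let $\nu$ be the number of pairs of adjacent shallow indices. Then
\begin{equation}\label{nu}
\nu=2m-L\ge0.
\end{equation}

Call $k$ \emph{straight} if $[k-2K,k+2K]\subset W$ and the slopes of $H$ on this interval differ by at most $1/K$. At distance more than $R^{3/4}$ from the ends of $W$, the slope of $H$ is monotone and bounded in modulus by $R^{3/4}$. So only $O(K^2R^{3/4})=O(R^{4/5})$ indices are not straight.

Call $k$ \emph{good} if it is straight, $|k|\ge\gamma R$, and $k+t$ is deep for all odd $t\in[-2K,2K]$. Good indices are shallow. Call the remaining nonzero shallow indices \emph{bad}. At most $O(R^{4/5})+4K\nu$ bad indices satisfy $|k|\ge\gamma R$.

\medskip
\emph{Step 3: good indices.} We show that for every good $k$ and every $j\in W$,
\begin{align}
d_j&\ge d_k-1/\Delta&&\text{if }|j-k|\le\Delta,\label{G1}\\
\ell_j&\le\ell_k-10/\Delta&&\text{if }j>k>0\text{ or }j<k<0.\label{G2}
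\end{align}

Let $i-k$ be even with $|i-k|\le K$, and consider $\psi(z)=\sum_{|t|\le K}w_K(t)a_{i+t}z^t$. Let $\mu(z)$ be the largest modulus of a term of this sum. For odd $t$, the index $i+t$ is deep, so
\[
\ell_{i+t}\le\tfrac12(\ell_{i+t-1}+\ell_{i+t+1})-E/2.
\]
Hence the odd part of $\psi$ has modulus at most $K4^Ke^{-E/2}\mu(z)<16^{-K}\mu(z)$. If $|\sin\arg z|\ge1/2$, then $|z-x|\ge(|z|+|x|)/4$ for real $x$. As $\psi$ has only real zeros, $|\psi(z)|\ge16^{-K}\mu(z)$ for such $z$.

It follows that the zeros of the even part of $\psi$, as a function of $y=z^2$, lie in the sector $|\arg y|<\pi/3$. After the substitution $y\mapsto-y$, its monic real linear and quadratic factors have positive log-concave coefficients. This property is preserved by multiplication, so $a_i^2\ge w_K(2)^2|a_{i-2}a_{i+2}|$. By~\eqref{w} and straightness,
\begin{equation}\label{convex}
d_{i-2}-2d_i+d_{i+2}\ge-18/K.
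\end{equation}

Put $s_\pm=d_{k\pm2}-d_k$. Summing~\eqref{convex}, we obtain
\begin{equation}\label{summed}
d_{k\pm t}\ge d_k+ts_\pm/2-3t^2/K\qquad\text{for even }t\in[0,K].
\end{equation}
On each side, Lemma~\ref{depth}(a) provides $t\in[1,\sqrt K]$ such that $d_{k\pm t}\le d_k+Ct\log K/\sqrt K$. The right-hand side is less than $E$, so this $t$ is even, and~\eqref{summed} gives $s_\pm\le C\log K/\sqrt K$. Since $s_++s_-\ge-18/K$, we conclude that $|s_\pm|=O(\Delta^{-5/2}\log\Delta)$. Now~\eqref{summed} implies~\eqref{G1} for even $j-k$. For odd $j-k$ it holds because $j$ is deep.

To prove~\eqref{G2}, let $j>k>0$. Move from $j$ to the left by Lemma~\ref{depth}(a) until the interval $[k,k+\Delta]$ is reached, and then use~\eqref{G1}. This gives
\[
d_j\ge d_k-1/\Delta-(j-k)C_0\log\Delta/\Delta.
\]
By concavity and~\eqref{decay}, $H(j)-H(k)\le(j-k)H(k)/k\le-(j-k)\gamma/22$. Since $\log\Delta/\Delta=o(\gamma)$, these two inequalities imply~\eqref{G2}.

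\medskip
\emph{Step 4: the classes.} Split $[-R,R]$ into consecutive blocks of $\Delta$ integers, the last one possibly shorter. Two sequences belong to the same class if they have the same
\begin{itemize}
\item interval $W$, set of deep indices and set of straight indices;
\item numbers $\lfloor\Delta H(k)\rfloor$, $k\in W$;
\item number $\lfloor\Delta d_k\rfloor$ at the first good index of every block that has one.
\end{itemize}

Given $W$, the deep indices are determined by the $\nu$ adjacent shallow pairs. There are $e^{o(R)}$ choices for $W$ and the straight indices. There are $(\Delta E+1)^{O(R/\Delta)}=e^{o(R)}$ choices for the last item.

For the second item we use Jarn\'ik's argument~\cite{J}. The function $\lfloor\Delta H(k)\rfloor$ is the integer part of its own least concave majorant. The edges of this majorant are distinct integer vectors $(x,y)$ with $x\ge1$, $\sum x\le2R$ and $\sum|y|\le2(\Delta h+1)$. Count separately the edges with $x>R^{1/6}$, those with $|y|>R^{2/3}$, and the rest. There are $O(\Delta R^{5/6})$ edges in all, so there are $e^{o(R)}$ possible majorants.

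Thus the number of classes with a given $\nu$ is at most $e^{o(R)}\binom{2R}\nu$.

\medskip
\emph{Step 5: the measure of a class.} Fix a class and one of its members, whose data we mark by an asterisk. Every member satisfies $|H(k)-H^*(k)|\le1/\Delta$ on $W$. By~\eqref{G1}, the values of $d$ at two good indices of one block differ by at most $1/\Delta$. So $|\ell_k-\ell_k^*|\le4/\Delta$ for good $k$. Define
\[
J_k=[-h,0]\cap\begin{cases}[\ell_k^*-4/\Delta,\ \ell_k^*+4/\Delta],&k\text{ good},\\ [H^*(k)-2E,\ H^*(k)+2E],&k\text{ bad}.\end{cases}
\]
If $j$ is the neighbour of a good $k$ lying farther from $0$, then $j$ is deep, and we put $J_j=(-\infty,\min J_k)$. For the other deep indices put $J_j=\R$. By the above and~\eqref{G2}, every member of the class has $\ell_k\in J_k$ for all $k\in W\setminus\{0\}$.

Write $\pi_k=\P(\ell\in J_k)$, and for good $k$ write $u_k=\P(\ell<\min J_k)\ge v$. By~\eqref{G2}, the intervals $J_k$ with good $k$ of one sign are disjoint. Since $2\pi_ku_k\le(u_k+\pi_k)^2-u_k^2$, summation over both signs gives
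\begin{equation}\label{goodsum}
\sum_{k\text{ good}}\pi_ku_k\le1-v^2.
\end{equation}

Next, fix $x$. The positive $k$ with $|H^*(k)-x|\le2E$, if there are any, form an interval $[k_1,k_2]$. By concavity, $(k_2-k_1)|H^*(k_2)|/k_2\le4E$. This interval therefore has at most $100ER/k_2$ elements: use~\eqref{decay} if $k_2^2\ge ER$, and the trivial bound $k_2$ otherwise. The same holds for negative $k$. Put $N_k=200ER/|k|$. Then the sum of $1/N_k$ over the bad $k$ with $x\in J_k$ is at most $1$, whence
\begin{equation}\label{badsum}
\sum_{k\text{ bad}}\pi_k/N_k\le1-v\le1-v^2.
\end{equation}

Apply the inequality $x\le e^{\lambda x}/(e\lambda)$ to $x=\pi_ku_k$ with $\lambda=0.45n$ for good $k$, and to $x=\pi_k$ with $\lambda=0.05n/N_k$ for bad $k$. Since $0.45e>1.2$, it follows from~\eqref{goodsum} and~\eqref{badsum} that
\[
\prod_{k\in W\setminus\{0\}}\pi_k\le(1.2n)^{-m}e^{n(1-v^2)/2}\prod_{k\text{ bad}}9N_k.
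\]
Consider the logarithm of the last product. The indices with $|k|<\gamma R$ contribute $O(\gamma R\log\log R)=o(R)$ to it. By Step~2, the others contribute $O((R^{4/5}+K\nu)\log\log R)$. As $K\log\log R=o(\log R)$, the product is at most $e^{o(R)}R^{\nu/4}$.

By Lemma~\ref{window} with $R_0=R$, by~\eqref{nu}, and because $n\ge R$, the measure of the class is at most
\[
b_n\,1.2^{-m}n^{-\nu/2}e^{o(R)}R^{\nu/4}\le b_n\,1.2^{-R/2}e^{o(R)}R^{-\nu/4}.
\]
Summing over the classes, we obtain $b_n\,1.2^{-R/2}e^{o(R)}(1+R^{-1/4})^{2R}$. This is less than $e^{-R/20}b_n$ for large $R$. Lemma~\ref{large} and Theorem~\ref{main} are proved.

\section{Proof of Corollary~\ref{fixed}}
Fix $Y>0$ and put $A=\{x:|\log|x||>Y\}$. Consider a real-rooted sequence of $n+1$ terms. Normalize it so that its term of largest modulus is $a_0=1$, and let $H$ be its Newton polygon. Lemma~\ref{cosh} with $s=|k|/n$ gives $\ell_k\le2\log(n+1)-k^2/(2n)$, and the same bound follows for $H$. By concavity, an interval of length $O(\log^2n)$ contains $H(k)$ for only $O(\sqrt n\log n)$ indices $k$. By Lemma~\ref{depth}(b), at least $n/2$ indices have $d_k=O(\log^2n)$. Hence, for large $n$, at least $n/3$ terms of the original sequence lie in $A$.

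If $F(A)=0$, it follows that $P_n(F)=0$ for large $n$. Otherwise put $\tilde F=\frac12F+\frac12F(\,\cdot\mid A)$. The density $dF/d\tilde F$ is at most $2$ everywhere and at most $2F(A)$ on $A$. So
\[
P_n(F)\le2^{n+1}F(A)^{n/3}P_n(\tilde F)\le2^{n+1}F(A)^{n/3}P_n^*.
\]
Theorem~\ref{main} gives $\limsup\sqrt n\,P_n(F)^{1/n}\le2\sqrt e\,F(A)^{1/3}$. It remains to let $Y\to\infty$.

For the converse, choose $n_1<n_2<\dots$ such that $\varepsilon_n\le4^{-j}$ for $n\ge n_j$. By Theorem~\ref{example}, there are even $C^\infty$ densities $f_j$, compactly supported in $\R\setminus\{0\}$, for which $P_n\ge b_n/(2n+2)$ whenever $n\le n_{j+1}$. Dilations do not change $P_n$. So we may assume that $f_j\le1$ and that the support of $f_j$ lies outside $[-j,j]$. The density $\sum_{j\ge1}2^{-j}f_j$ is then even, bounded and smooth. For large $j$ and $n_j\le n<n_{j+1}$, its distribution $F$ satisfies
\[
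P_n(F)\ge2^{-j(n+1)}\frac{b_n}{2n+2}\ge4^{-jn}n^{-n/2}\ge\varepsilon_n^nn^{-n/2}.
\]

\section{Proof of Proposition~\ref{reg}}
Put $p(u)=\P(\xi_0>0\mid U_0=u)$, $q=1-p$, $\epsilon=p-q$, and
\[
y_\pm(u)=\sum_{j\ge0}t^j\,\P\big((\xi_1,\dots,\xi_j)\text{ is a $\pm$chain},\ U_1,\dots,U_j<u\big).
\]
In a nonempty $+$chain, the term of largest modulus is either the last one, of any sign, or the last but one, and then it is negative. The terms before it form a chain for its sign. Hence $y_\pm(0)=1$ and, almost everywhere,
\begin{equation}\label{ode}
y_+'=cp\,y_++\omega q\,y_-,\qquad y_-'=\omega p\,y_++cq\,y_-,
\end{equation}
where $c=t$ and $\omega=t+t^2u$. In particular, $y_\pm$ are entire in $t$. Splitting a regular sequence at its term of largest modulus, we get
\begin{equation}\label{Z}
\P\big((\xi_0,\dots,\xi_n)\text{ is regular}\big)=\int_0^1Z(u)\,du,\qquad Z=[t^n](py_+^2+qy_-^2).
\end{equation}
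If $p=1/2$, then $y_\pm=\exp(tu+t^2u^2/4)$ and $Z=b_nu^n$. This proves (i).

In general, put $s=(y_++y_-)/2$ and $\delta=(y_+-y_-)/2$. Then~\eqref{ode} becomes
\begin{equation}\label{sd}
s'=\alpha(s+\epsilon\delta),\qquad\delta'=-\beta(\delta+\epsilon s),\qquad\alpha=\frac{\omega+c}2,\quad\beta=\frac{\omega-c}2.
\end{equation}
Write $\kappa=\alpha/\beta$. We will estimate
\[
N(u)=\tfrac12\big(|y_+|^2+|y_-|^2\big)=|s|^2+|\delta|^2
\]
for $t=re^{i\theta}$, $|\theta|\le\pi$, with $r$ as in~\eqref{bn}.

\medskip
\emph{A bound for all $\theta$.} We have $|y_+|'\le(\operatorname{Re}t)\,p|y_+|+|\omega|q|y_-|$, and similarly for $y_-$. So $|y_\pm|$ are majorized by the solution of~\eqref{ode} with $c=r(\cos\theta)_+$ and $\omega=r+r^2u$. For this real system, $\kappa\ge1$ is nonincreasing and $s^2+\kappa\delta^2\to1$ as $u\to0$. By~\eqref{sd},
\[
(s^2+\kappa\delta^2)'=2\alpha(s^2-\delta^2)+\kappa'\delta^2\le2\alpha(s^2+\kappa\delta^2).
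\]
Therefore
\begin{equation}\label{crude}
N(u)\le\exp\big(ru(1+(\cos\theta)_+)+r^2u^2/2\big).
\end{equation}

\medskip
\emph{A bound for small $\theta$.} Return to $c=t$ and $\omega=t+t^2u$. In the time $\tau=r^2u^2/4$ we have $\kappa=1+e^{-i\theta}\tau^{-1/2}$. The vector $\bv=e^{-tu-t^2u^2/4}(s,\sqrt\kappa\,\delta)$ satisfies
\begin{equation}\label{v}
\dot v_1=A\epsilon v_2,\qquad\dot v_2=-A\epsilon v_1-Bv_2,
\end{equation}
where $A=e^{2i\theta}\sqrt\kappa$ and $B=e^{2i\theta}(1+\kappa)-\dot\kappa/(2\kappa)$. For large $\tau$ these functions are holomorphic in the disc $|\theta|<1$, and they tend there uniformly to $e^{2i\theta}$ and $2e^{2i\theta}$ as $\tau\to\infty$.

Let $\Phi(\theta)$ be the matrix that propagates~\eqref{v} from time $\tau$ to time $\tau+1$. For $\theta=0$, the function $A$ is real and $B>0$, so $\|\Phi(0)\|\le1$ in the Euclidean operator norm. We claim that for every $\eta>0$, all sufficiently large $\tau$ and all sufficiently small real $\theta$,
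\begin{equation}\label{cell}
\|\Phi(\theta)\|^2\le1+\eta\theta^2
\end{equation}
for every measurable $\epsilon$ with $|\epsilon|\le1$.

Suppose that this fails for some $\tau_j\to\infty$, $\theta_j\to0$ and $\epsilon_j$. We may assume that $\epsilon_j(\tau_j+\cdot)$ converges weak-$*$ in $L^\infty[0,1]$ to some $\bar\epsilon$. The series of successive approximations then converge term by term. Hence $\Phi_j$ converges, locally uniformly in the disc, to the propagator $\Psi$ of the system~\eqref{v} with $A=e^{2i\theta}$, $B=2e^{2i\theta}$ and $\epsilon=\bar\epsilon$.

For $\theta=0$ the limiting system gives $\frac d{d\tau}|\bv|^2=-4|v_2|^2$. A solution of constant norm must have $v_2=0$, constant $v_1$ and $\bar\epsilon v_1=0$. So if $\bar\epsilon\ne0$, then $\|\Psi(0)\|<1$, and~\eqref{cell} holds for large $j$.

If $\bar\epsilon=0$, then $\Phi_j(-\theta)^T\Phi_j(\theta)\to\diag(1,e^{-4\cos2\theta})$. In a fixed small disc, this matrix therefore has a simple eigenvalue $\lambda_j(\theta)$, which is holomorphic and tends uniformly to $1$. Transposition shows that $\lambda_j$ is even. For real $\theta$ we have $\Phi_j(-\theta)=\overline{\Phi_j(\theta)}$, so $\lambda_j(\theta)=\|\Phi_j(\theta)\|^2$. Cauchy's estimates give $\lambda_j(\theta_j)\le\lambda_j(0)+o(\theta_j^2)\le1+o(\theta_j^2)$. Thus~\eqref{cell} holds for large $j$ in this case too, and the claim is proved.

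Now let $|\theta|\le n^{-1/5}$. Choose $\tau_0\in[\sqrt n,\sqrt n+1]$ such that $r^2/4-\tau_0$ is an integer. At time $\tau_0$, inequality~\eqref{crude} gives $|\bv|^2\le(1+o(1))e^{C\tau_0\theta^2}$. Apply~\eqref{cell} on each of the $r^2/4-\tau_0\le n$ remaining unit intervals. Since $|\kappa|\ge1$, we obtain, uniformly in $F$ and $\theta$,
\begin{align*}
N(1)&\le(1+o(1))\,|e^{2t+t^2/2}|\,e^{o(n)\theta^2}\\
&\le(1+o(1))\,e^{2r+r^2/2}e^{-(1-o(1))n\theta^2}.
\end{align*}

\medskip
\emph{The coefficients.} For $n^{-1/5}<|\theta|\le\pi$ and large $n$, inequality~\eqref{crude} gives $N(1)\le e^{2r+r^2/2}\exp(-n^{1/10}/3)$. Combining the two ranges and using~\eqref{bn}, we find
\[
\frac1{2\pi r^n}\int_{-\pi}^\pi N(1)\,d\theta\le(1+o(1))b_n.
\]
Since $|y_+y_-|\le N$ and $|y_\pm|^2\le2N$, Cauchy's formula yields
\begin{equation}\label{coef}
[t^n]\,y_+(1)y_-(1)\le(1+o(1))b_n,\qquad[t^n]\,y_\pm(1)^2\le(2+o(1))b_n.
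\end{equation}
This proves (iii) for large $n$. For bounded $n$ it is trivial.

Applying (iii) to $F$ conditioned on $U_0<u$, we get $Z(u)\le Cb_nu^n$. So $\int_0^1(1-u)Z\,du=O(b_n/n^2)$. Finally,~\eqref{ode} implies
\[
(y_+y_-)'=t\,y_+y_-+(t+t^2u)(py_+^2+qy_-^2).
\]
All Taylor coefficients in $t$ are nonnegative here. Hence, by~\eqref{coef} and~\eqref{bn},
\[
\int_0^1uZ\,du\le[t^{n+2}]\,y_+(1)y_-(1)\le(1+o(1))b_{n+2}=(1+o(1))\frac{b_n}n.
\]
Together with~\eqref{Z}, this proves (ii).

\end{document}
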